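# A RANK-FREE CHAIN RULE FOR GENERALIZED SIMPLEX GRADIENTS: ERROR BOUNDS AND HIGHER ORDER IN THE OUTER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized simplex chain gradient approximates the gradient of $f\circ g$, where $g:\mathbb R^d\to\mathbb R^p$, from evaluations that return $g(x)$ and $f(g(x))$. Its error bound, due to Hare and Jarry-Bolduc [*SIAM J. Optim.*, 30 (2020), pp. 853–884], requires the image of the sample set to affinely span $\mathbb R^p$, and it need not tend to zero with the sampling radius $\Delta$. Under the same smoothness assumptions, we remove this requirement and reduce the bound by a factor of at least $\sqrt p$. We then introduce a chain gradient of degree $m$ that uses the same data. Suppose the Jacobian of $g$ is $L_{\nabla g}$-Lipschitz and the $m$th derivative of $f$ is $L_m$-Lipschitz. If the sample directions span $\mathbb R^d$ and a parameter is at least twice a certain growth factor, the error is $\mathcal O(L_{\nabla g}\Delta+L_m\Delta^m)$, whatever the rank of the Jacobian. For $p\le d$, a randomized method can achieve such a bound from $d+1$ evaluations if and only if $\binom{p+m}{m}\le d+1$. For deterministic adaptive methods, $d+p(m-1)+1$ evaluations are necessary and sufficient.

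**Key words.** simplex gradient, chain rule, gradient approximation, error bounds, evaluation complexity

**AMS subject classifications.** 65D25, 90C56, 65Y20

## 1. Introduction.

Derivative-free optimization (DFO) deals with objective functions whose values are available but whose derivatives are not. Many DFO methods replace the gradient with a simplex gradient, the slope of a linear fit to nearby function values. On a well-poised sample set of radius $\Delta$, its error is $\mathcal O(\Delta)$ [4].

Regis [17] began the study of calculus rules for simplex gradients. Hare and Jarry-Bolduc [9] obtained product, quotient, power, and chain rules for arbitrary sample sets, and turned each rule into a gradient approximation. The most general of these is the chain gradient. Its error bound [9, Theorem 38] has an *inner term*, due to the curvature of $g$, and an *outer term*, due to the curvature of $f$. Both are at best of first order, and the outer term depends on the conditioning of the image of the sample set.

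Hare, Jarry-Bolduc, and Planiden [10] later developed centered calculus gradients, which reach $\mathcal O(\Delta^2)$ bounds by adding reflected points. Chen, Hare, and Jarry-Bolduc [3] studied how the accuracy of submodels passes to models assembled from them. Outside DFO, Raanes, Stordal, and Evensen [16] observed that chaining two least squares linearizations inserts a projection matrix, and Jiang et al. [14] estimated the gradient of an unknown outer function by a linear fit to intermediate outputs. When $g$ is linear, $f\circ g$ is a ridge function, and its recovery without access to $g$ has been widely studied [7, 12].

To see what a chain rule might offer, consider a simulation in two stages. The first maps many design variables to a few outputs and is nearly linear. The second is smooth but strongly nonlinear. The $d+1$ runs needed for a simplex gradient also sample the second stage $d+1$ times in a space of small dimension $p$, which is far more than a linear fit requires. The obstacle to using this surplus is that we do not control the image points. They may lie on or near a curved set of lower dimension, in which case $\nabla f$ cannot be recovered stably.

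Our aim is to show that the gradient of the composition can nevertheless be recovered with an outer term of higher order. The results are as follows.

1. For the chain gradient of [9], we prove a bound with no assumption on the rank or conditioning of the image set. It is at least $\sqrt p$ times smaller than [9, Theorem 38], and its constant is optimal (Corollary 8 and Proposition 9).
2. For $f$ with a Lipschitz $m$th derivative, a regularized chain gradient has an outer term of order $\Delta^m$, provided its parameter is at least twice a growth factor of the linearized image set (Theorem 7). When that factor is infinite, no rule has this order on the given sample set (Proposition 12).
3. For $p\le d$, we find the exact number of evaluations that a deterministic adaptive method needs for this order, and we determine when a randomized method needs only $d+1$ (Theorem 18).

The inner term remains of first order, and Proposition 9 shows that it cannot be removed in general. As in [9], $f$ is evaluated only at outputs of $g$. Our evaluation counts refer to this setting.

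Section 2 fixes notation and reviews the earlier bound. Section 3 defines the new approximation, and section 4 bounds its error. Section 5 treats the choice of sample set, and section 6 counts evaluations. Section 7 lists open questions.

## 2. Generalized simplex chain gradient.

Let $g:\mathbb R^d\to\mathbb R^p$, $f:\mathbb R^p\to\mathbb R$, and $F=f\circ g$. We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. Let $\mathcal X=\langle x_0,\dots,x_k\rangle$ be an ordered set in the closed ball $B(x_0,\Delta)$. Put $s_i=x_i-x_0$ and $y_i=g(x_i)-g(x_0)$, and define

$$S=[s_1\ \cdots\ s_k],\qquad Y=[y_1\ \cdots\ y_k],\qquad \delta=\big(F(x_i)-F(x_0)\big)_{i=1}^k .$$

Let $\widehat S=S/\Delta$ and $\Delta_g=\max_i\|y_i\|$. With $\dagger$ denoting the Moore–Penrose pseudoinverse, the generalized simplex gradient, Jacobian, and chain gradient of [9] are

$$\nabla_sF(\mathcal X)=(S^T)^\dagger\delta,\qquad \mathbf J_sg(\mathcal X)=YS^\dagger,\qquad \nabla_{sc}F(\mathcal X)=(\mathbf J_sg(\mathcal X))^T(Y^T)^\dagger\delta .$$

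Let $J$ be the Jacobian of $g$ at $x_0$ and let $a=\nabla f(g(x_0))$, so that $\nabla F(x_0)=J^Ta$. Let $P_S=(S^T)^\dagger S^T$ be the orthogonal projector onto the span of the $s_i$. Following [10, 11], we measure errors against $P_S\nabla F(x_0)$. This is the full gradient when $S$ has rank $d$.

Throughout, $m$ is a positive integer.

**Assumption 1.** The map $g$ is $C^1$ near $B(x_0,\Delta)$. On this ball, $g$ is $L_g$-Lipschitz and its Jacobian is $L_{\nabla g}$-Lipschitz. The function $f$ is $C^m$ near $B(g(x_0),\Delta_g)$, and its $m$th derivative is $L_m$-Lipschitz on that ball.

We write $L_a$ for the least Lipschitz constant of $\nabla(a^Tg)$ on $B(x_0,\Delta)$. Thus $L_a\le\|a\|L_{\nabla g}$. Also $\Delta_g\le L_g\Delta$.

Let $\mathcal P_m^p$ be the space of polynomials $q$ on $\mathbb R^p$ of degree at most $m$ with $q(0)=0$. Its dimension is

$$N_p=\binom{p+m}{m}-1 .$$

For $Z=[z_1\ \cdots\ z_k]$, let $q(Z)=(q(z_i))_{i=1}^k$. Let $T\in\mathcal P^p_m$ be the Taylor polynomial at $0$ of $y\mapsto f(g(x_0)+y)-f(g(x_0))$. Taylor's theorem gives

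$$\delta=T(Y)+\rho,\qquad \|\rho\|\le\frac{\sqrt k\,L_m\Delta_g^{m+1}}{(m+1)!}, \tag{1}$$

and

$$\|y_i-Js_i\|\le\tfrac12L_{\nabla g}\Delta^2,\qquad |a^T(y_i-Js_i)|\le\tfrac12L_a\Delta^2. \tag{2}$$

### 2.1. Review of Hare and Jarry-Bolduc's results.

Take $m=1$, write $L_{\nabla f}=L_1$, and let $\Delta=\max_i\|s_i\|$. Let $L_{g_*}$ and $L_{\nabla g_*}$ be the largest Lipschitz constants of the components $g_j$ and of their gradients. If $S$ and $Y$ both have full row rank, then [9, Theorem 38] bounds $\|\nabla_{sc}F(\mathcal X)-\nabla F(x_0)\|$ by

$$\varepsilon_{sc}=\frac{\sqrt k\,p}{2}\Big(\sqrt k\,L_{g_*}L_{\nabla f}\|\widehat Y^\dagger\|+\|a\|L_{\nabla g_*}\Big)\|\widehat S^\dagger\|\max\{\Delta,\Delta_g\}, \tag{3}$$

where $\widehat Y=Y/\Delta_g$.

The rank assumption always fails if $p>k$, and the bound can be uninformative even when the assumption holds. Fix $\widehat S$ of rank $d$, let $\Delta\to0$, and suppose $0<\operatorname{rank}J<p$. For a unit vector $u$ with $J^Tu=0$, (2) gives $\|Y^Tu\|=\mathcal O(\Delta^2)$, whereas $\Delta_g$ has exact order $\Delta$. Hence, whenever $Y$ has full row rank, $\|\widehat Y^\dagger\|\ge c/\Delta$ for a constant $c>0$. For fixed $L_{\nabla f}>0$, the bound (3) then stays away from zero. This happens whenever $p>d$ and $J\ne0$.

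## 3. Chain gradient of degree $m$.

An estimate $\hat a$ of $a$ enters a chain gradient only through $Y^T\hat a$. We therefore measure how well polynomial values determine this product.

**Definition 2** (growth factor). *For $Z\in\mathbb R^{p\times k}$, let $\Lambda_m(Z)$ be the least $\Lambda\ge1$ such that*

$$\|Z^T\nabla q(0)\|\le\Lambda\|q(Z)\|\quad\text{for all }q\in\mathcal P^p_m .$$

*If there is no such number, let $\Lambda_m(Z)=\infty$.*

This is a variant of the growth functions used by Davydov and Schaback [6] for numerical differentiation. Because of the factor $Z^T$, it depends only on the row space of $Z$.

**Lemma 3.** *The following hold.*

(i) *$\Lambda_1(Z)=1$ for every $Z$.*

(ii) *$\Lambda_m(Z)<\infty$ if and only if every $q\in\mathcal P_m^p$ with $q(Z)=0$ satisfies $Z^T\nabla q(0)=0$.*

(iii) *If the row space of $Z'\in\mathbb R^{p'\times k}$ is contained in that of $Z$, then $\Lambda_m(Z')\le\Lambda_m(Z)$.*

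*Proof.* For linear $q$ we have $q(Z)=Z^T\nabla q(0)$, which gives (i). Part (ii) holds because both expressions are linear in $q$ and $\mathcal P^p_m$ is finite dimensional. For (iii), write $Z'=BZ$. Given $q\in\mathcal P_m^{p'}$, the polynomial $\tilde q(z)=q(Bz)$ satisfies $\tilde q(Z)=q(Z')$ and $Z^T\nabla\tilde q(0)=(Z')^T\nabla q(0)$. ∎

For $m\ge2$, the factor $\Lambda_m(Y)$ can be infinite however the sample set is chosen. Take $x_0=0$ and $g(x)=(b^Tx,(b^Tx)^2)$. The polynomial $q(u,v)=v-u^2$ vanishes on every image point, and $Y^T\nabla q(0)\neq0$ unless $Y=0$. To cover such cases we regularize the fit.

For $q(y)=\sum_\alpha c_\alpha y^\alpha\in\mathcal P_m^p$ and $t\geq0$, define

$$|q|_t^2=\sum_{1\le|\alpha|\le m}(4t)^{2|\alpha|-2}\,\frac{\alpha!}{|\alpha|!}\,c_\alpha^2 .$$

For $t>0$ this is a Euclidean norm. Put $M(t)=|T|_t$. Then $M$ is nondecreasing and $M(t)=\|a\|+\mathcal O(t)$ as $t\to0$.

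**Lemma 4.** *Let $q\in\mathcal P_m^p$. Then $\|\nabla q(0)\|\le|q|_t$, and $\|\nabla q(y)\|\le2|q|_t$ whenever $\|y\|\le2t$.*

*Proof.* The first claim is immediate. Write the part of $q$ of degree $l$ as $\langle C_l,y^{\otimes l}\rangle$ with $C_l$ a symmetric tensor. Its Frobenius norm satisfies $\|C_l\|_F^2=\sum_{|\alpha|=l}(\alpha!/l!)c_\alpha^2$. For $\|y\|\le2t$,

$$\|\nabla q(y)\|\le\sum_{l=1}^m l\,2^{1-l}(4t)^{l-1}\|C_l\|_F .$$

Apply the Cauchy–Schwarz inequality and $\sum_{l\ge1}l^24^{1-l}=80/27<4$. ∎

**Definition 5** (chain gradient of degree $m$). *Fix $\kappa\ge1$. Suppose $Y\ne0$, and write $|q|=|q|_{\Delta_g}$. Let $\lambda$ be the least nonnegative number such that*

$$\|Y^T\nabla q(0)\|^2\le\kappa^2\big(\|q(Y)\|^2+\lambda^2|q|^2\big)\quad\text{for all }q\in\mathcal P_m^p. \tag{4}$$

*Let $\hat q$ minimize $\|q(Y)-\delta\|^2+\lambda^2|q|^2$ over $\mathcal P_m^p$. Define*

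$$\nabla^m_{sc}F(\mathcal X)=(\mathbf J_sg(\mathcal X))^T\nabla\hat q(0).$$

*If $Y=0$, set $\lambda=0$ and $\nabla^m_{sc}F(\mathcal X)=0$.*

If $\lambda>0$, the minimizer is unique. If $\lambda=0$, two minimizers differ by some $q$ with $q(Y)=0$, so by (4) they give the same vector. For $m=1$ we always have $\lambda=0$, and therefore $\nabla^1_{sc}=\nabla_{sc}$.

No Lipschitz constant is needed for the computation. Let $V$ and $V_1$ be the matrices of $q\mapsto q(Y)$ and $q\mapsto Y^T\nabla q(0)$ in a basis that is orthonormal for $|\cdot|$. Then $\lambda^2$ is the positive part of the largest eigenvalue of $\kappa^{-2}V_1^TV_1-V^TV$, and $\hat q$ solves a linear least squares problem.

The next lemma shows that the penalty is small as soon as *some* matrix near $Y$ has a moderate growth factor. That matrix need not be known.

**Lemma 6.** *Let $Z\in\mathbb R^{p\times k}$ satisfy $\max_i\|y_i-z_i\|\le\epsilon$ and $2\Lambda_m(Z)\le\kappa$. Then $\lambda\le\sqrt{3k}\,\epsilon$.*

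*Proof.* We may assume $Y\neq0$. Let $q\in\mathcal P_m^p$. If $\epsilon\ge\Delta_g$, then $\|Y^T\nabla q(0)\|\le\sqrt k\,\epsilon|q|$, which suffices.

Otherwise all $y_i$ and $z_i$ lie in $B(0,2\Delta_g)$, and Lemma 4 gives $\|q(Z)-q(Y)\|\le2\sqrt k\,\epsilon|q|$. Since $\kappa\ge2$,

$$\begin{aligned}
\|Y^T\nabla q(0)\|&\le\|Z^T\nabla q(0)\|+\sqrt k\,\epsilon|q|\\
&\le\frac\kappa2\big(\|q(Y)\|+2\sqrt k\,\epsilon|q|\big)+\sqrt k\,\epsilon|q|\\
&\le\kappa\Big(\frac12\|q(Y)\|+\frac{\sqrt3}2\sqrt{3k}\,\epsilon|q|\Big)\\
&\le\kappa\big(\|q(Y)\|^2+3k\epsilon^2|q|^2\big)^{1/2}.
\end{aligned}$$

The last step is the Cauchy–Schwarz inequality. ∎

## 4. Error bounds.

We can now prove the main result.

**Theorem 7** (error bound for $\nabla_{sc}^m$). *Let Assumption 1 hold. For every $\kappa\ge1$,*

$$\big\|\nabla^m_{sc}F(\mathcal X)-(\mathbf J_sg(\mathcal X))^Ta\big\|\le\kappa\|S^\dagger\|\left(\lambda M(\Delta_g)+\frac{\sqrt k\,L_m\Delta_g^{m+1}}{(m+1)!}\right). \tag{5}$$

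*Suppose further that one of the following holds.*

(i) *$\kappa\ge\Lambda_m(Y)$. In this case let $\theta=0$.*

(ii) *$\kappa\ge2\Lambda_m(Z)$ for $Z=JS$, or for any other $Z$ with $\max_i\|y_i-z_i\|\le\frac12L_{\nabla g}\Delta^2$. In this case let $\theta=1$.*

*Then*

$$\big\|\nabla^m_{sc}F(\mathcal X)-P_S\nabla F(x_0)\big\|\le\sqrt k\,\|\widehat S^\dagger\|\left(\frac{L_a}2\Delta+\theta\kappa M(\Delta_g)L_{\nabla g}\Delta+\frac{\kappa L_m}{(m+1)!}\frac{\Delta_g^{m+1}}{\Delta}\right), \tag{6}$$

*where $\Delta_g^{m+1}/\Delta\le L_g^{m+1}\Delta^m$.*

*Proof.* If $Y=0$, the left side of (5) is zero. Otherwise, let $e=\hat q-T$ and let $(\cdot,\cdot)$ be the inner product of $|\cdot|$. The optimality of $\hat q$ gives

$$(\hat q(Y)-\delta)^Te(Y)+\lambda^2(\hat q,e)=0.$$

Substituting $\delta=T(Y)+\rho$ from (1), we obtain

$$\|e(Y)\|^2+\lambda^2|e|^2=\rho^Te(Y)-\lambda^2(T,e).$$

By the Cauchy–Schwarz inequality,

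$$\big(\|e(Y)\|^2+\lambda^2|e|^2\big)^{1/2}\le\big(\|\rho\|^2+\lambda^2|T|^2\big)^{1/2}\le\|\rho\|+\lambda M(\Delta_g).$$

Since $\nabla T(0)=a$, the vector on the left of (5) is $(S^T)^\dagger Y^T\nabla e(0)$. Applying (4) to $e$ and using (1) proves (5).

Next, by (2),

$$\big\|(\mathbf J_sg(\mathcal X))^Ta-P_S\nabla F(x_0)\big\|=\big\|(S^T)^\dagger(Y-JS)^Ta\big\|\le\frac{\sqrt k}2\|S^\dagger\|L_a\Delta^2 .$$

In case (i), $\lambda=0$. In case (ii), (2) and Lemma 6 give $\lambda\le\sqrt k\,L_{\nabla g}\Delta^2$. Adding the last display to (5) and using $\|S^\dagger\|=\|\widehat S^\dagger\|/\Delta$ yields (6). ∎

For fixed $Y$, the approximation is linear in $\delta$. The same argument with $T=0$ shows that this linear map has norm at most $\kappa\|S^\dagger\|$. Thus its worst-case sensitivity to errors in the values of $f$ is at most $\kappa$ times that of $\nabla_sF$.

### 4.1. Degree one.

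For $m=1$, case (i) always applies with $\kappa=1$.

**Corollary 8** (rank-free bound for $\nabla_{sc}$). *Let Assumption 1 hold with $m=1$. Whatever the ranks of $S$ and $Y$,*

$$\|\nabla_{sc}F(\mathcal X)-P_S\nabla F(x_0)\|\le\varepsilon_1:=\frac{\sqrt k}2\|\widehat S^\dagger\|\Big(L_a\Delta+L_{\nabla f}\frac{\Delta_g^2}\Delta\Big).$$

*Under the assumptions of* (3), *$\varepsilon_1\le\varepsilon_{sc}/\sqrt p$.*

*Proof.* The bound follows from Theorem 7 and Lemma 3(i). For the comparison, note that

$$L_a\le\sum_j|a_j|L_{\nabla g_*}\le\sqrt p\,\|a\|L_{\nabla g_*},\qquad \Delta_g/\Delta\le\sqrt p\,L_{g_*}.$$

Moreover, $\sqrt k\,\|\widehat Y^\dagger\|\ge1$ because $\|\widehat Y\|\le\sqrt k$. Compare the two bounds term by term. ∎

By a *rule* we mean any map from the data $(x_i,g(x_i),F(x_i))_{i=0}^k$ to $\mathbb R^d$. No rule admits a smaller constant in either term of $\varepsilon_1$.

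**Proposition 9** (sharpness). *Let $\mathcal X=\langle0,\Delta e_1,\dots,\Delta e_d\rangle$, $p=d+1$, and $\beta,\gamma,\ell\ge0$. For every rule there are polynomial maps $f,g$ with $L_a=\beta$, $L_{\nabla f}=\gamma$, and $\Delta_g=\ell\Delta$ on which its error is at least $\varepsilon_1$.*

*Proof.* Let $\mathbf 1$ be the vector of ones, and define

$$g^\pm(x)=\Big(\ell x,\ \pm\tfrac\beta2\big(\|x\|^2-\Delta\mathbf 1^Tx\big)\Big),\qquad f^\pm(y,z)=z\pm\tfrac\gamma2\big(\|y\|^2-\ell\Delta\mathbf 1^Ty\big).$$

Both pairs have the stated constants. They produce the same data, since $g^\pm(0)=0$, $g^\pm(\Delta e_i)=(\ell\Delta e_i,0)$, and $F^\pm=0$ on $\mathcal X$. The gradients $\nabla F^\pm(0)=\mp\frac12(\beta+\gamma\ell^2)\Delta\mathbf 1$ are at distance $2\varepsilon_1$ from each other. ∎

When $\gamma=0$, the outer function is linear. Hence no further smoothness of $f$ can remove the first term of (6).

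### 4.2. Higher degree.

By (1) and (2), the plain simplex gradient $\nabla_sF$ also satisfies the bound $\varepsilon_1$. The advantage of observing $g$ appears in our bounds when $m\ge2$. We first extend the exactness result [9, Corollary 40], which requires both functions to be linear.

**Corollary 10.** *Let Assumption 1 hold, let $f$ be a polynomial of degree at most $m$, and let $\kappa\ge\Lambda_m(Y)$. Then*

$$\nabla^m_{sc}F(\mathcal X)=(\mathbf J_sg(\mathcal X))^T\nabla f(g(x_0)).$$

*If also $g$ is affine and $S$ has rank $d$, this vector equals $\nabla F(x_0)$.*

*Proof.* Use (5) and (6) with $\lambda=0$ and $L_m=0$. ∎

Under these assumptions, $\nabla_{sc}^m$ reproduces the product and positive power gradients of [9] without being told the form of $f$.

*Example* 11. Let $b=(1,2,-1)^T$, $g(x)=b^Tx$, $f(y)=(1+y)^3$, and $\mathcal X=\langle0,\Delta e_1,\Delta e_2,\Delta e_3\rangle$. The true gradient is $3b$, while

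$$\nabla_sF(\mathcal X)=3b+3\Delta(1,4,1)^T+\Delta^2(1,8,-1)^T,\qquad\nabla_{sc}F(\mathcal X)=(3+4\Delta+3\Delta^2)b .$$

Every $q\in\mathcal P^1_3$ satisfies $q'(0)=q(1)-\frac16q(2)-\frac13q(-1)$, so $\Lambda_3(Y)=\sqrt{41/6}<3$. With $\kappa=3$, the same four evaluations give $\nabla^3_{sc}F(\mathcal X)=3b$.

## 5. Choice of the sample set.

Fix a shape $\widehat S$ of rank $d$ with columns in the unit ball, and let $S=\Delta\widehat S$. By Lemma 3(iii), $\Lambda_m(JS)=\Lambda_m(J\widehat S)$ for all $\Delta>0$. If this number is finite, Theorem 7 with a fixed, large enough $\kappa$ gives an error of $\mathcal O(L_{\nabla g}\Delta+L_m\Delta^m)$. Finiteness is also necessary.

**Proposition 12.** *Suppose $\Lambda_m(J\widehat S)=\infty$, and let $g(x)=J(x-x_0)$. There is $c>0$ such that, for each $\Delta\in(0,1]$, every rule has error at least $c\Delta^{m-1}$ for some $f\in\mathcal P^p_m$ with coefficients in $[-1,1]$.*

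*Proof.* Lemma 3(ii) gives $q$ with $q(J\widehat S)=0$ and $J^T\nabla q(0)\ne0$. Scale $q$ so that its coefficients lie in $[-1,1]$. The coefficients of $f^\pm(y)=\pm\Delta^mq(y/\Delta)$ then lie in $[-1,1]$ as well. Both compositions vanish on $\mathcal X$, and their gradients at $x_0$ are $\pm\Delta^{m-1}J^T\nabla q(0)$. ∎

### 5.1. Generic sample sets.

Write $u_+=\max\{u,0\}$.

**Lemma 13.** *Let $z_1,\dots,z_n$ be random points of $\mathbb R^r$, each having a density conditionally on its predecessors. Let $W$ be the space of $q\in\mathcal P_m^r$ that vanish at all of them. Almost surely, $\dim W=(N_r-n)_+$, and the map $q\mapsto\nabla q(0)$ has rank $\min\{r,(N_r-n)_+\}$ on $W$.*

*Proof.* The zero set of a nonzero polynomial is null. Hence, within any fixed space of polynomials, each point almost surely lowers the dimension of the vanishing subspace by one, until it reaches zero. Apply this to $\mathcal P_m^r$ and to its subspace $\{q:\nabla q(0)=0\}$, which has dimension $N_r-r$. The rank is $(N_r-n)_+-(N_r-r-n)_+$. ∎

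**Theorem 14** (generic sample sets). *Let $J$ have rank $r\ge1$, and let $k\ge d$. For almost every $\widehat S$, the following hold.*

(i) *$\Lambda_m(J\widehat S)<\infty$ if and only if $\binom{r+m}m\le k+1$.*

(ii) *Suppose $r=p$, $k\ge N_p$, and $\kappa>\Lambda_m(J\widehat S)$. If Assumption 1 holds with fixed constants for all small $\Delta$, then*

$$\nabla^m_{sc}F(\mathcal X)=(\mathbf J_sg(\mathcal X))^T\nabla f(g(x_0))+\mathcal O(\Delta^m).$$

*Proof.* By Lemma 3(iii), we may replace $J$ by an $r\times d$ matrix with the same row space, and the scale of $\widehat S$ is immaterial. Give $\widehat S$ independent Gaussian entries. Then $J\widehat S$ has independent columns with densities, and almost surely it has rank $r$. Part (i) follows from Lemmas 3(ii) and 13.

For (ii), Lemma 13 shows that $q\mapsto q(J\widehat S)$ is injective, so $\Lambda_m$ is continuous at $J\widehat S$. Since $Y/\Delta\to J\widehat S$, we have $\Lambda_m(Y)<\kappa$ for small $\Delta$. Then $\lambda=0$, and (5) applies. ∎

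### 5.2. Random orthogonal sample sets.

With a random shape, $\kappa$ can be chosen without knowing $J$. We use three known facts.

(a) *Hypercontractivity* [13, Theorem 5.10]. If $q$ has degree at most $m$ and $z$ is standard Gaussian, then $(\mathbb Eq(z)^4)^{1/2}\le3^m\,\mathbb Eq(z)^2$.

(b) *Gaussian matrices* [5, Theorem II.13]. A standard Gaussian $p\times k$ matrix has norm at most $\sqrt k+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$.

(c) *Oliveira's inequality* [15]. Let $\xi_1,\dots,\xi_k\in\mathbb R^N$ be independent and identically distributed, with finite fourth moments. Suppose $h>1$ and $(\mathbb E(v^T\xi_1)^4)^{1/2}\le h\,\mathbb E(v^T\xi_1)^2$ for all $v$. With probability at least $1-\eta$, for all $v$,

$$\frac1k\sum_{i=1}^k(v^T\xi_i)^2\ge\left(1-9h\sqrt{\frac{N+2\ln(2/\eta)}k}\right)\mathbb E(v^T\xi_1)^2 .$$

Theorem 3.1 of the arXiv version states this with 7 in place of 9.

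**Theorem 15** (random sample sets). *Let $p\le d\le k$, $k\ge N_p$, and $\eta\in(0,1)$. Let $\widehat S$ consist of the first $d$ rows of a uniformly distributed orthogonal $k\times k$ matrix, so that $\|\widehat S^\dagger\|=1$. There is $\kappa=\kappa(k,p,m,\eta)$ such that, for every $J\in\mathbb R^{p\times d}$,*

$$\mathbb P\big(2\Lambda_m(J\widehat S)\le\kappa\big)\ge1-\eta .$$

*If $k\ge324\cdot9^m\big(N_p+2\ln(4/\eta)\big)$, one may take $\kappa=4\sqrt H$, where*

$$H=\binom{p/2+\nu+1}{\nu},\qquad\nu=\Big\lfloor\frac{m-1}2\Big\rfloor .$$

*For $m=2$, this value is $\kappa=4$.*

*Proof.* Choose $B\in\mathbb R^{p\times d}$ of rank $p$ whose row space contains that of $J$. Then $\Lambda_m(J\widehat S)\le\Lambda_m(B\widehat S)$. The row space of $B\widehat S$ is a uniformly distributed $p$-dimensional subspace of $\mathbb R^k$. So is the row space of a standard Gaussian matrix $G\in\mathbb R^{p\times k}$. By Lemma 3(iii), $\Lambda_m(B\widehat S)$ and $\Lambda_m(G)$ have the same law. The latter is almost surely finite by Lemma 13, which proves the first claim.

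For the second claim, we first show that a standard Gaussian $z\in\mathbb R^p$ satisfies

$$\|\nabla q(0)\|^2\le H\,\mathbb Eq(z)^2\quad\text{for all }q\in\mathcal P_m^p. \tag{7}$$

By rotation invariance, it suffices to bound $\partial_1q(0)$. The orthonormal Hermite polynomials in one variable satisfy

$$\sum_lh_l(0)^2t^l=(1-t^2)^{-1/2},\qquad \sum_lh_l'(0)^2t^l=t(1-t^2)^{-3/2}.$$

Their tensor products therefore satisfy $\sum_\alpha(\partial_1h_\alpha(0))^2t^{|\alpha|}=t(1-t^2)^{-p/2-1}$. The coefficients of degree at most $m$ sum to $\sum_{j\le\nu}\binom{p/2+j}j=H$. Expanding $q$ in the $h_\alpha$ and applying the Cauchy–Schwarz inequality gives (7).

Apply (c) to the vectors of monomials evaluated at the columns of $G$, with $h=3^m$ from (a). With probability at least $1-\eta/2$, we get $\|q(G)\|^2\ge\frac k2\mathbb Eq(z)^2$ for all $q\in\mathcal P_m^p$. By (b) and the assumption on $k$, we have $\|G\|^2\le2k$ with probability at least $1-\eta/2$. On both events,

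$$\|G^T\nabla q(0)\|^2\le2kH\,\mathbb Eq(z)^2\le4H\|q(G)\|^2,$$

so $\Lambda_m(G)\le2\sqrt H$. ∎

When $N_p\le d$, we may take $k=d$. The sample set is then an ordinary forward difference stencil in a random orthonormal basis.

## 6. Number of evaluations.

A *method* receives $x_0$ and $\Delta$. It evaluates the pair $(g,F)$ at $x_0$ and at no more than $k$ further points of $B(x_0,\Delta)$, and it returns a vector $v$. It is *adaptive* if a point may depend on earlier answers. Randomized methods may be adaptive and are assumed measurable.

**Definition 16** (outer order). *A deterministic method has outer order $m$ if there is a constant $C$, independent of $f$, $g$, $x_0$, and $\Delta$, such that*

$$\|v-\nabla F(x_0)\|\le C\big(M(L_g\Delta)L_{\nabla g}\Delta+L_mL_g^{m+1}\Delta^m\big) \tag{8}$$

*whenever Assumption 1 holds with $L_g\Delta$ in place of $\Delta_g$. A randomized method has outer order $m$ if* (8) *holds with probability at least $1/2$ for each such input.*

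In particular, such a method is exact when $g$ is linear and $f\in\mathcal P_m^p$, with probability at least $1/2$ if it is randomized. Our lower bounds use only this consequence.

**Lemma 17.** *Let $p\le d$ and $\mu=\min\{p,m\}$.*

(i) *Given fewer than $mn$ points of $\mathbb R^n$, some $q\in\mathcal P^n_m$ vanishes at all of them and has $\nabla q(0)\ne0$.*

(ii) *Given fewer than $\mu(d+m-\mu)$ points of $\mathbb R^d$, there are $A\in\mathbb R^{p\times d}$ and $q\in\mathcal P_m^p$ such that $Q(x)=q(Ax)$ vanishes at all of them and has $\nabla Q(0)\ne0$.*

*Proof.* (i) Remove bases of $\mathbb R^n$ from the set until the remaining points do not span. Let $j\le m-1$ be the number of bases removed, and let $\ell_i$ be the linear form equal to 1 on the $i$th basis. Let $\ell_0$ be a nonzero linear form vanishing on the remaining points. Take $q=\ell_0\prod_{i=1}^j(1-\ell_i)$.

(ii) Run the same procedure in $\mathbb R^d$, removing at most $\mu$ bases. If it stops with $j<\mu$, the product above has degree at most $m$ and involves at most $p$ linear forms, as required.

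If $j=\mu$, the number of points forces $\mu=p<m$, and fewer than $p(m-p)$ points remain. Choose $A$ of rank $p$ whose row space contains $\ell_1,\dots,\ell_p$. By (i), some $q_0\in\mathcal P^p_{m-p}$ with $\nabla q_0(0)\ne0$ vanishes at the images of the remaining points. Take $Q(x)=q_0(Ax)\prod_{i=1}^p(1-\ell_i(x))$. Then $\nabla Q(0)=A^T\nabla q_0(0)\ne0$. ∎

**Theorem 18** (evaluation counts). *Let $p\le d$ and $\mu=\min\{p,m\}$. In each class below, let $k^*$ be the least $k$ for which some method has outer order $m$.*

(i) *For deterministic adaptive methods, $k^*=d+p(m-1)$.*

(ii) *For randomized methods,*

$$d+\min\{p,(N_p-d)_+\}\le k^*\le d+\min\{p(m-1),(N_p-d)_+\}.$$

*In particular, $k^*=d$ if and only if $\binom{p+m}m\le d+1$, and the bounds agree for $m=2$.*

(iii) *For deterministic nonadaptive methods,*

$$\mu(d+m-\mu)\le k^*\le\min\{md,\ p(d-p)+N_p\}.$$

*The bounds agree if $p=1$, $p\ge m$, or $p=d$.*

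(iv) *For deterministic methods that use only the values of $F$, adaptive or not, $k^*\ge\mu(d+m-\mu)$.*

*Proof.* If $S$ has rank $d$, and $\kappa$ and $\|\widehat S^\dagger\|$ are bounded independently of the input, then (6) implies (8). All upper bounds are obtained in this way. In the lower bounds we take $x_0=0$.

*Upper bound in* (i). Evaluate at $x_0+\Delta e_j$ for $j=1,\dots,d$. Let $B$ have columns $b_j=g(x_0+\Delta e_j)-g(x_0)$ and rank $r\le p$. Following the maximal volume principle [8], choose a set $I$ of $r$ columns that span a parallelepiped of largest $r$-dimensional volume. By Cramer's rule, each $b_j$ is a combination of these columns with coefficients in $[-1,1]$. Add the points

$$x_0+\tfrac lm\Delta e_i,\qquad i\in I,\quad1\le l\le m-1 .$$

Then $k\le d+p(m-1)$, and $\|\widehat S^\dagger\|\le1$ because $\widehat S$ contains the identity matrix.

Let $Z=B\widehat S$. The error bound for linear interpolation on a segment gives $\max_i\|y_i-z_i\|\le L_{\nabla g}\Delta^2/8$. There is $c_m\ge1$ such that

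$$|\varphi'(0)|\le c_m\max_{1\le l\le m}|\varphi(l/m)|\quad\text{for all }\varphi\in\mathcal P^1_m, \tag{9}$$

since the maximum is a norm on $\mathcal P_m^1$. Taking $\varphi(t)=q(tb_i)$ gives $|b_i^T\nabla q(0)|\le c_m\|q(Z)\|$ for $i\in I$. Every column of $Z$ is $tb_j$ for some $j$ and some $t\in(0,1]$. Hence $\Lambda_m(Z)\le\sqrt k\,pc_m$. Apply Theorem 7(ii) with $\kappa=2\sqrt k\,pc_m$.

*Lower bound in* (i). Suppose $k<(d-p)+pm$. Answer $(0,0)$ until the answered queries span a subspace $W$ of dimension $d-p$. If this never happens, enlarge their span to such a subspace at the end. Fix $A\in\mathbb R^{p\times d}$ with kernel $W$, and answer every later query $x$ with $(Ax,0)$.

Fewer than $pm$ queries have a nonzero image. By Lemma 17(i), some $q\in\mathcal P_m^p$ with $\nabla q(0)\ne0$ vanishes at all the images. With $g(x)=Ax$, the answers are consistent with both $f=0$ and $f=q$. The two gradients differ because $A^T$ is injective, so the method is not exact.

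*Upper bound in* (ii). Use either part (i), or Theorems 7 and 15 with $k=\max\{d,N_p\}$ and $\eta=1/2$.

*Lower bound in* (ii). Suppose $k<d+\min\{p,(N_p-d)_+\}$. Let $g(x)=Ax$ and $f=q\in\mathcal P_m^p$, where the entries of $A$ and the coefficients of $q$ are independent standard Gaussian variables. Fix the random seed of the method. We show that its output is almost surely different from $\nabla F(0)=A^T\nabla q(0)$. By Fubini's theorem, there is then a fixed pair on which the method is exact with probability zero.

We use a standard property of Gaussian measures under adaptive information; see [18]. Suppose a standard Gaussian vector is observed through finitely many linear functionals, each chosen from the earlier observations. Conditionally on the observations, its component in the common kernel of the functionals is standard Gaussian on that kernel.

Call a query *fresh* if it lies outside the span of the earlier queries. First condition on $q$. The answers are then equivalent to the linear observations $As_i$ of $A$. Thus the image of each fresh query has a density conditionally on the past.

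On the event that fewer than $d$ queries are fresh, choose $u\ne0$ orthogonal to all queries. Almost surely $\nabla q(0)\ne0$, so $u^T\nabla F(0)=(Au)^T\nabla q(0)$ has a density conditionally on $q$ and the answers. The output is therefore almost surely wrong on this event.

On the event that $d$ queries are fresh, apply Lemma 13 to their images. Almost surely, the map $\tilde q\mapsto\nabla\tilde q(0)$ has rank $\min\{p,(N_p-d)_+\}$ on the polynomials that vanish there. The remaining queries lower this rank by at most $k-d$. Hence the map is nonzero on

$$K=\{\tilde q\in\mathcal P_m^p:\tilde q(As_i)=0\text{ for all }i\}.$$

Now condition on $A$ and the answers, which determine both $K$ and the output. The component of $q$ in $K$ is standard Gaussian, and $A^T$ is almost surely injective. So the conditional law of $A^T\nabla q(0)$ has no atoms, and the output is again almost surely wrong.

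*Upper bound in* (iii). Let $\mathcal R\subseteq\mathcal P_m^d$ be the set of polynomials $Q(x)=q(Ax)$ with $A\in\mathbb R^{p\times d}$ and $q\in\mathcal P_m^p$. It suffices to find a shape $\widehat S$ of rank $d$ and a constant $c$ such that

$$\|\nabla Q(0)\|\le c\|Q(\widehat S)\|\quad\text{for all }Q\in\mathcal R. \tag{10}$$

Indeed, (10) gives $\Lambda_m(J\widehat S)\le\max\{1,c\|\widehat S\|\}$ for every $J$. By (9), the $md$ columns $(l/m)e_j$, with $1\le l\le m$ and $1\le j\le d$, satisfy (10).

Now let $k=p(d-p)+N_p$, which is at least $d$. We use a dimension count of the kind familiar from phase retrieval [1]; see [2] for semialgebraic dimension. The set $\mathcal R$ is the union of the $N_p$-dimensional spaces $\{Q\in\mathcal P_m^d:Q=Q\circ P\}$, where $P$ ranges over the orthogonal projectors of rank $p$. These projectors form a compact algebraic set of dimension $p(d-p)$. Hence $\mathcal R$ is a closed semialgebraic cone of dimension at most $k$. Its intersection $\mathcal R_1$ with the unit sphere of coefficient vectors is compact and has dimension at most $k-1$.

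The zero set of each $Q\in\mathcal R_1$ has dimension at most $d-1$. Therefore

$$\dim\{(Q,\widehat S)\in\mathcal R_1\times\mathbb R^{d\times k}:Q(\widehat S)=0\}\le k-1+k(d-1)<kd .$$

So for almost every $\widehat S$, no $Q\in\mathcal R_1$ vanishes on all columns. Choose such a matrix of rank $d$ with columns in the unit ball. Compactness of $\mathcal R_1$ gives (10).

*Lower bounds in* (iii) *and* (iv). Suppose $k<\mu(d+m-\mu)$. In (iii), take the fixed query points. In (iv), take the points queried when every answer is zero. Let $A$ and $q$ be given by Lemma 17(ii), and put $g(x)=Ax$. The method cannot distinguish $f=0$ from $f=q$, and the two gradients differ. ∎

Table 1 lists the case $m=2$. For deterministic adaptive methods, observing the intermediate outputs reduces $k$ from at least $2d$ to $d+p$.

**Table 1.** *Least $k$ for outer order 2, when $2\le p\le d$. The number of evaluations is $k+1$.*

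| Class of methods | Least $k$ |
|---|---|
| Deterministic, values of $F$ only | at least $2d$ |
| Deterministic, nonadaptive | $2d$ |
| Deterministic, adaptive | $d+p$ |
| Randomized | $d+\min\{p,\ (p(p+3)/2-d)_+\}$ |

## 7. Conclusions and open directions.

The chain gradient of [9] does not need a poised image set: for functions with Lipschitz derivatives, it obeys the sharp bound of Corollary 8. For smoother outer functions, Theorem 7 gives an outer term of order $\Delta^m$ on every sample shape where that order is possible. When $p\le d$ and $\binom{p+m}m\le d+1$, a random orthogonal stencil achieves this with any prescribed probability below one, at the cost of a single simplex gradient.

Several questions remain. The bounds in Theorem 18(ii) can differ when $m\ge3$. Those in Theorem 18(iii) can differ when $1<p<\min\{m,d\}$, although by at most $N_p-pm$, which does not depend on $d$. The explicit value of $\kappa$ in Theorem 15 requires $k$ to be a large multiple of $N_p$, and we have no quantitative estimate near $k=N_p$. Finally, we have not tested the new approximation numerically. Its behavior inside a model-based method, particularly with noisy values of $g$, deserves study.
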